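# The Query Complexity of Asymptotic Optimality in Piecewise-Analytic Task and Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward search for task and motion planning is known to be asymptotically optimal (AO) on robust problems if it samples transitions uniformly and uses the PRM\* radius in each orbit. That guarantee has no rate. This paper gives a planner with a rate, measured in calls to the transition sampler and the collision checker. It assumes that orbits and sampler are piecewise analytic, that the optimum is robust and needs boundedly many transitions, and that the sampler can be run on chosen inputs. For large $n$, using $n+O(\sqrt n)$ calls, the planner comes within $\delta=\exp(-n^\gamma)$ of the best cost that an $n$-edge plan can guarantee under perturbations of size $\delta$. Here $\gamma>0$ depends on the dimension and the number of transitions. If the orbits also have uniformly piecewise-smooth boundaries without cusps, the optimality gap after $N$ calls is $O(N^{-2})$. This exponent is the same for every dimension and number of transitions, and no planner that checks the straight edges it returns can improve it. Uniform forward search can have a gap of order $1/\log^2N$ on such problems. Constants depend on the problem, and computation between calls is not counted.

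## 1 Motivation

A robot that rearranges objects must decide where to grasp and release each one, and how to move in between. Integrated task and motion planning (TAMP) makes these decisions together. Every grasp or placement creates a new motion planning problem, so a planner must divide its effort among a continuum of them.

Multi-modal roadmaps first gave probabilistic completeness in this setting [1]. Vega-Brown and Roy [2] obtained asymptotic optimality under piecewise-analytic constraints, with twice the connection radius of PRM\* [3]. The closest work to this paper is that of Shome, Nakhimovich and Bekris [4], who removed the factor of two and allowed non-smooth contacts. Later work added informed search [5] and multiple robots [6].

These results establish a limit, and [4] leaves the speed of convergence open. Quantitative bounds exist for a single motion planning problem [7, 8], including one that arises inside TAMP [9], but their exponents deteriorate with the dimension. I know of no earlier rate for the cost of the whole TAMP solution.

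This paper contributes such a rate.

- For piecewise-analytic problems, the planner competes with every robust plan that has almost as many edges as the planner has calls (Theorem 5). The required robustness is smaller than any inverse polynomial. In particular, the planner is AO under the robustness hypotheses of [4].
- For regular boundaries, which may be curved and have corners, the gap is $O(N^{-2})$ (Theorem 6).
- This exponent is optimal among planners that check their straight edges, while the search of [4] can need exponentially more calls (Theorem 7).

The planner calls the same two subroutines as [4], but chooses their inputs. The main idea is that an analytic surface is determined by any small patch of it. A polynomial fitted to a few accurately located contacts therefore locates obstacles even in orbits that were never visited.

Several ingredients are borrowed. Finding contacts by bisection comes from obstacle-based roadmaps [10], and planning against a learned collision model is established practice [11]. Polynomials have been used to recover algebraic sets from samples [12]. Constructing a polynomial that nearly vanishes on an analytic set follows the auxiliary-polynomial method of Diophantine geometry, as in [13].

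## 2 Integrated Task and Motion Planning

This section adapts the vocabulary of [2, 4] and outlines the planner.

**Orbits:** An orbit is the free space available between two changes of mode. It is represented as an open subset of $(0,1)^{d'}$ with $d'\le d$. A point of $[0,1]^d$ is read in an orbit through its first $d'$ coordinates. A path is valid if it stays in the closure of its orbit, and its cost is its Euclidean length.

**Transitions:** The transition sampler takes a node of the search tree and a *seed* in $[0,1]^d$. It either fails or returns a transition, which is an exit point of the current orbit and the entry point of the next. Random seeds give the usual boundary sampler. Reaching the goal counts as a last transition.

Let $U_m\subset[0,1]^{dm}$ be the set of seed sequences that lead from the start to the goal through $m$ orbits. For $u\in U_m$ and $i\le m$, the $i$-th orbit is $O_i(u)$. Its dimension is $d_i(u)$, and its entry and exit are $a_i(u),b_i(u)\in\overline{O_i(u)}$. The infimum of the costs of all solutions is $c^*<\infty$.

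**Plans:** Fix a bound $M$ on $m$. A plan consists of $m$ seeds and, in each orbit, one or more waypoints. It follows straight edges from entry to exit through the waypoints. Its *shape* records $m$ and the number of waypoints in each orbit. The plans of a shape with $n$ edges are the points $z\in[0,1]^{dn}$. A plan is valid if $u\in U_m$ and all its edges are valid. Its *gap* is $\operatorname{cost}(z)-c^*$.

**Calls:** A call is one run of the sampler or one collision check of an edge. The planner has no other information about the problem.

### 2.1 Assumptions and Robust Cost

A set or function is called *tame* if it is globally subanalytic [14]. This covers everything defined from polynomials and analytic functions on compact boxes by equations, inequalities, Boolean operations and quantifiers. Lebesgue measure is denoted by $\mu$.

**Assumption 1 (Piecewise-analytic Constraints).** For $i\le m\le M$, the set $U_m$, the functions $d_i,a_i,b_i$, and the set $\{(u,q):u\in U_m,\ q\in O_i(u)\}$ are tame.

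The sampler may be discontinuous, choose among modes, or reject seeds. Nothing is assumed about the optimal cost as a function of $u$.

**Assumption 2 (Robust Optimum).** For every $\epsilon>0$ there is a shape in which the valid plans of gap at most $\epsilon$ have positive measure.

**Definition 1 (Robust Cost).** Let $c(n,\delta)$ be the infimum of the numbers $c$ with the following property: in some shape with at most $n$ edges, some cube of side $\delta$ consists of valid plans of cost at most $c$.

The robust cost does not increase when $n$ grows or $\delta$ shrinks.

### 2.2 Algorithmic Outline: Planning on Fitted Boundaries

An edge in the $i$-th of $m$ orbits joins two waypoints, the entry to a waypoint, or a waypoint to the exit. It is described by $x=(u,q,q')$ or $x=(u,q)$. For each $m$, each $i$ and each of the three types, define the *edge set*

$$E=\{(x,\ell):\ \ell\in[0,1],\ u\in U_m,\ \text{the edge } x \text{ is valid and has length at most } 2\sqrt d\,\ell\}.$$

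There are at most $3M^2$ edge sets. Each is tame and lies in a unit cube of dimension at most

$$K=d(M+2)+1.$$

A membership query takes at most $M+1$ calls.

> **Algorithm 1: LEARN$(E,p)$, for $E\subset[0,1]^k$**
>
> 1. Query the grid of spacing $p^{-5}$. For every two adjacent grid points with different answers, perform $p^2$ bisection steps and record an endpoint of the last interval.
> 2. Among polynomials of degree at most $p$ with $\int_{[0,1]^k}P^2=1$, choose $P$ minimizing the sum of $P^2$ over the recorded points.
> 3. Set $\tau=\exp(-p^{1+1/(2k)})$. Query one uniformly random point in each connected component of $\{y\in(0,1)^k:|P(y)|>\tau\}$.
> 4. Return the union $\hat E$ of the components whose answer was positive.

The *predicted length* of an edge $x$ is $2\sqrt d\,\inf\{\ell:(x,\ell)\in\hat E\}$, with $\inf\emptyset=\infty$. The predicted cost $\widehat{\operatorname{cost}}(z)$ is the sum over the edges of $z$. Since each $\hat E$ is open, so is each set $\{\widehat{\operatorname{cost}}<c\}$.

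> **Algorithm 2: FIT$(M,n)$**
>
> 1. Set $p=\lceil n^{1/(12K)}\rceil$, $\gamma=1/(25K^2)$ and $\delta_n=\exp(-n^\gamma)$.
> 2. Run LEARN$(E,p)$ on every edge set.
> 3. Let $\hat c$ be the infimum of $\widehat{\operatorname{cost}}$ over plans with at most $n$ edges. Fail if $\hat c=\infty$.
> 4. Choose a shape in which $\{\widehat{\operatorname{cost}}<\hat c+\delta_n/2\}$ is nonempty, and draw $z$ uniformly from this set.
> 5. Generate the transitions of $z$ and check its edges. Return $z$ if it is valid.

Steps 3 and 4 of FIT make no calls.

## 3 Summary of previous results: uniform forward search

The planner of [4], called ALGO there, grows a tree of orbits. Each iteration selects an orbit uniformly, adds $N_m$ samples to its roadmap, and draws $N_t$ transitions, which become new nodes.

**Theorem 1 ([4], Theorem 7).** *On a robust problem solvable with finitely many transitions, ALGO is AO provided that transitions are sampled uniformly, the numbers of samples and transitions in each orbit tend to infinity, and each roadmap uses at least the AO radius for motion planning.*

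Robustness there has two parts. There are balls of transitions, of positive sampling probability, through which the cost is nearly optimal. Between such transitions there are nearly optimal paths that begin and end in free cones and have positive clearance elsewhere.

**Note:** These hypotheses imply Assumption 2. For each seed sequence leading through the balls, inscribe a polygon in such a path, with its first and last waypoints in the interiors of the cones. All nearby waypoints then give valid, nearly optimal plans. There are countably many shapes, so by Fubini's theorem these plans have positive measure in one of them.

The proofs below also use the following published facts.

- **(F1)** Tame sets are closed under first-order definitions and admit finite decompositions into analytic cells. In particular, a tame set of positive measure has interior points. For nonempty tame $S$, the frontier $\overline S\setminus S$ has smaller dimension than $S$. A tame family of nonempty sets has a tame selection [14].
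- **(F2)** A tame function $f:(0,s_0)\to(0,\infty)$ is asymptotic, as $s\to0$, to a positive multiple of a power of $s$ [14].
- **(F3)** A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map [15, Theorem 0.1].
- **(F4)** Let $f$ be holomorphic with $|f|\le H$ on a connected complex neighborhood of $[0,1]$, and let $|f|\le\epsilon\le H$ on $[0,s_0]$. Then $|f|\le\epsilon^\beta H^{1-\beta}$ on $[0,1]$, where $\beta\in(0,1)$ depends only on the neighborhood and $s_0>0$. This is a case of the two-constants theorem [16].
- **(F5)** If $\deg P\le p$ and $\Sigma\subset[0,1]^k$ has positive measure, then $\sup_{[0,1]^k}|P|\le(4k/\mu(\Sigma))^p\sup_\Sigma|P|$ [17].
- **(F6)** The complement in $\mathbb R^k$ of the zero sets of a fixed number of polynomials of degree at most $p$ has $O(p^k)$ components [18].

## 4 New arguments for the rate of convergence

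**Summary of Arguments:** Theorem 2 shows that LEARN recovers a tame set with an error smaller than any inverse power of the number of queries. Theorem 3 transfers this from edges to plans. Theorem 4 uses it to steer a uniformly sampled tree, and Theorem 5 gives the main result.

Throughout, $C$ denotes constants that may depend on the problem and may change from line to line.

**Theorem 2 (Recovering a Tame Set).** *Let $E\subset[0,1]^k$ be tame, with $k\ge2$. LEARN$(E,p)$ makes $O(p^{5k+2})$ queries. For all sufficiently large $p$, with probability one,*

$$\mu(\hat E\setminus E)=0,\qquad \mu(E\setminus\hat E)\le4k\exp(-p^{1/(2k)}).$$

*Proof.* The query count follows from the size of the grid and (F6).

Call a polynomial *normalized* if it has degree at most $p$ and unit $L^2$ norm on the cube. Its coefficients in the orthonormal Legendre basis are at most one in absolute value. Hence it and its gradient are bounded by $e^{Cp}$ on any fixed bounded subset of $\mathbb C^k$.

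*Step 1: the fit is accurate at the recorded points.* The set $\partial E$ is compact, tame and of dimension at most $k-1$. By (F3) it is covered by finitely many sets $\phi([-1,1]^{k-1})$, where each $\phi$ is real analytic and extends holomorphically and boundedly to the polydisc of radius 2. Dummy variables are added if the dimension is smaller.

Requiring every $P_0\circ\phi$ to vanish to order $\nu$ at the origin imposes at most $C\nu^{k-1}$ linear conditions on a polynomial $P_0$. The polynomials of degree at most $p$ form a space of dimension at least $p^k/k!$. So a normalized $P_0$ meets these conditions for some $\nu\ge p^{k/(k-1)}/C$. The Schwarz lemma, applied to $t\mapsto P_0(\phi(ty))$ on $|t|<2$, gives

$$|P_0|\le e^{Cp}2^{-\nu}\quad\text{on }\partial E.$$

Every recorded point is within $2^{-p^2}$ of $\partial E$, so there $|P_0|\le e^{Cp}(2^{-\nu}+2^{-p^2})$. There are polynomially many recorded points, and $P$ fits them at least as well as $P_0$. Both $k/(k-1)$ and $2$ exceed $1+1/k$. Therefore, for large $p$,

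$$|P|\le\eta:=\exp(-p^{1+1/k})\quad\text{at every recorded point.}\tag{1}$$

*Step 2: walls.* Take an analytic cell decomposition of $\mathbb R^k$ compatible with $E$. Let $Z$ be the closure of the union of the cells of dimension at most $k-2$ and the frontiers of the $(k-1)$-cells. Then $\dim Z\le k-2$.

Near any of its points outside $Z$, a $(k-1)$-cell is an analytic hypersurface, and each of its two sides lies in one open cell. Let $W$ be the set of such points in $(0,1)^k$ at which exactly one side lies in $E$. This set is tame and is relatively open in the $(k-1)$-cells.

Suppose a connected open set $V\subset(0,1)^k$ misses $W$. Then $V\setminus Z$ is connected, because $Z$ is closed, tame and of codimension at least two. Near each point of $V\setminus Z$, the indicator of $E$ is almost everywhere constant. Hence

$$\mu(V\setminus E)=0\quad\text{or}\quad\mu(V\cap E)=0.\tag{2}$$

If $W$ is empty, go to Step 5.

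*Step 3: the fit is accurate near any fixed point of $W$.* After permuting coordinates, there is a box around the point in which $W$ is a graph $y_k=\chi(y')$ over a small cube $D$. Choose the box so that the graph avoids its top and bottom, and so that membership in $E$ changes only across the graph. Choose $D$ so that $\chi$ is holomorphic and bounded on the concentric polydisc of twice its radius.

For large $p$, the vertical line over each grid point of $D$ contains a recorded point within $2^{-p^2}$ of the graph. By (1), the function $h(y')=P(y',\chi(y'))$ satisfies $|h|\le2\eta$ at the grid points of $D$.

Let $h_0$ be the Taylor polynomial of $h$ of degree $p^2$. Cauchy's estimates give $|h-h_0|\le e^{Cp}2^{-p^2}\le\eta$ on $D$. Markov's inequality for polynomials gives $|\nabla h_0|\le Cp^4\sup_D|h_0|$ on $D$. The grid has spacing $p^{-5}$, so

$$\sup_D|h_0|\le3\eta+Cp^{-1}\sup_D|h_0|.$$

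Thus $|P|\le7\eta$ on this patch of $W$ for large $p$.

*Step 4: the fit is accurate on all of $W$.* By (F3), $\overline W=\pi(Y)$, where $Y$ is a compact analytic manifold of dimension $k-1$ and $\pi$ is analytic. Discard the components of $Y$ on which $\pi$ never has rank $k-1$. Their images have zero $(k-1)$-dimensional measure. The remaining image is compact and contains a dense subset of $W$, so it is still $\overline W$.

The image of each remaining component has dimension $k-1$, so it is not contained in the closure of $\overline W\setminus W$. Some nonempty open subset of the component is therefore mapped into a patch from Step 3. Fix one such subset for each component. On these finitely many subsets, $f=P\circ\pi$ satisfies $|f|\le7\eta$.

Cover $Y$ by finitely many coordinate balls such that $\pi$ extends holomorphically to a neighborhood of each closed ball. On slightly smaller neighborhoods $|f|\le e^{Cp}$. Suppose $|f|\le\epsilon\le1$ on a fixed neighborhood of a point $y_0$ of one ball. Applying (F4) to $t\mapsto f(y_0+t(y-y_0))$ gives $|f(y)|\le\epsilon^\beta e^{Cp}$ for every $y$ in that ball.

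Within a component, every ball is reached by a chain of overlapping balls of bounded length. So there is a $\beta'>0$, independent of $p$, such that for large $p$

$$\sup_W|P|\le e^{Cp}\eta^{\beta'}\le\tau.$$

*Step 5: conclusion.* Every component queried by LEARN misses $W$. By (2), its random point labels it correctly, up to a null set, with probability one. So $\hat E\setminus E$ is null, and $E\setminus\hat E$ is contained up to a null set in $\Sigma=\{y\in[0,1]^k:|P(y)|\le\tau\}$. Since $\sup_{[0,1]^k}|P|\ge1$, (F5) gives $\mu(\Sigma)\le4k\tau^{1/p}$, as claimed. ∎

**Implication:** The grid only has to resolve finitely many fixed patches. Step 4 then covers the rest of the walls, including parts far smaller than the grid spacing.

**Theorem 3 (Accuracy of Predicted Costs).** *Under Assumption 1, let $p$ be large and put $\zeta=4K\exp(-p^{1/(2K)})$. With probability one, the following hold for all $n$ and all shapes with at most $n$ edges.*

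*(a) Almost every plan $z$ with $\widehat{\operatorname{cost}}(z)<\infty$ is valid and has $\operatorname{cost}(z)\le\widehat{\operatorname{cost}}(z)$.*

*(b) Let $\delta\le\min\{n^{-2},1/(16d)\}$. In any cube of side $\delta$ consisting of valid plans, the fraction with $\widehat{\operatorname{cost}}>\operatorname{cost}+\delta/2$ is at most $n\zeta\delta^{-K-2}$.*

*Proof.* By Theorem 2, every edge set satisfies $\mu(\hat E\setminus E)=0$ and $\mu(E\setminus\hat E)\le\zeta$.

(a) For almost every edge $x$, almost every $\ell$ with $(x,\ell)\in\hat E$ also has $(x,\ell)\in E$. The slice of $\hat E$ over $x$ is open. If it is nonempty, such an edge is therefore valid and no longer than predicted. The edges of a plan are coordinate projections of $z$, so the exceptional plans form a null set.

(b) Call a valid edge *bad* if its predicted length exceeds its true length by more than $2\sqrt d\,\delta^2$. True lengths are at most $\sqrt d$, so the slice of $E\setminus\hat E$ over a bad edge contains an interval of length $\delta^2$. The bad edges of each edge set thus have measure at most $\zeta\delta^{-2}$.

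The cube projects onto the coordinates of any one edge with volume at least $\delta^K$. Hence at most a fraction $n\zeta\delta^{-K-2}$ of its plans have a bad edge. In every other plan the total excess is at most $2\sqrt d\,n\delta^2\le\delta/2$. ∎

The first application keeps the uniform sampling of Theorem 1 for everything that enters the solution. Chosen inputs serve only to decide which samples to use.

**Theorem 4 (Steering a Uniformly Sampled Tree).** *Under Assumption 1, let $\delta$ be small, $n\le\delta^{-1/2}$ and $c(n,\delta)<\infty$. After $\log^{O(1)}(1/\delta)$ calls on chosen inputs, a planner can find a plan of cost at most $c(n,\delta)+\delta$ with probability at least $1-\delta$. To do so it expands at most $M$ orbits, checks at most $n$ edges, and draws at most $n\delta^{-d}$ uniform seeds and configurations in expectation.*

*Proof.* Run LEARN with $p=\lceil\log^{4K}(1/\delta)\rceil$. Then $\zeta\le4K\exp(-\log^2(1/\delta))$, so $n\zeta\delta^{-K-2}\le\delta$.

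Call $c$ attainable if, in a shape with at most $n$ edges, some cube of side $\delta$ has $\widehat{\operatorname{cost}}\le c$ on a fraction at least $1-\delta$. By Theorem 3(b), the infimum of the attainable values is at most $c(n,\delta)+\delta/2$. Choose a cube for a value within $\delta/2$ of this infimum.

The cube is a product of at most $n$ cubes in $[0,1]^d$, one for each seed or waypoint. For each factor in turn, draw uniformly until the draw lands in it. This takes $\delta^{-d}$ draws per factor in expectation and produces a uniform point of the cube. Theorem 3(a) completes the proof. ∎

**Theorem 5 (Asymptotically Optimal Task Planning with a Rate).** *Under Assumption 1, FIT$(M,n)$ makes at most $n+O(\sqrt n)$ calls. For all sufficiently large $n$, with probability one, its output $z_n$ satisfies*

$$\operatorname{cost}(z_n)\le c(n,\delta_n)+\delta_n,\qquad\delta_n=\exp\big(-n^{1/(25K^2)}\big),\tag{3}$$

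*where failure counts as infinite cost. If Assumption 2 also holds, then $\operatorname{cost}(z_n)\to c^*$ almost surely. If Assumption 2 holds with a bounded number of edges, the gap is at most $\delta_n^{\alpha}$ for some $\alpha>0$ and all large $n$.*

*Proof.* Learning takes $O(p^{5K+2})=O(\sqrt n)$ calls, and the final check takes at most $n+M$.

Since $\zeta\le4K\exp(-n^{1/(24K^2)})$, the fraction $n\zeta\delta_n^{-K-2}$ is below one for large $n$. By Theorem 3(b), every cube of side $\delta_n$ in Definition 1 contains a plan whose predicted cost exceeds its cost by at most $\delta_n/2$. Hence $\hat c\le c(n,\delta_n)+\delta_n/2$.

If $\hat c$ is finite, the output is drawn uniformly from a nonempty open set. By Theorem 3(a), it is almost surely valid and costs at most $\hat c+\delta_n/2$. This proves (3).

The valid plans of a fixed shape with gap at most $\epsilon$ form a tame set. By Assumption 2 and (F1), one of these sets contains a cube. So $c(n,\delta_n)\le c^*+\epsilon$ for large $n$, which gives convergence.

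Finally, suppose $n_0$ edges suffice for every $\epsilon$. Then $c(n_0,\delta)-c^*$ is a tame, monotone function of $\delta$ that tends to zero. Either it vanishes for small $\delta$, or by (F2) it is at most a positive power of $\delta$. Substituting in (3) gives the last claim. ∎

**Note:** Neither $M$ nor the budget needs to be known. At stage $j=1,2,\dots$, run FIT$(M',2^{j-M'})$ for every $M'\le j$, stop each run after $2^{j-M'+1}$ calls, and keep the best checked plan. Stage $j$ uses at most $2^{j+1}$ calls. After $N$ calls, for large $N$, a run with the correct $M$ and $n\ge N/C$ has finished. Giving every second call to ALGO also preserves Theorem 1 on problems that are not piecewise analytic.

## 5 Model for Curved and Non-smooth Boundaries

Around a curved obstacle, the number of edges must grow as the gap shrinks. This section bounds $c(n,\delta)$ for such problems and shows that the resulting exponent is optimal.

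### 5.1 Regular Orbits

**Assumption 3 (Regular Orbits).** There is a $\kappa\ge1$ such that every orbit $O=O_i(u)$ has the following two properties.

- $O=\{\psi>0\}$, where $\psi=\max_j\min_l h_{jl}$ is built from at most $\kappa$ functions of class $C^2$ on $\mathbb R^{d_i}$. Their gradients and Hessians have norm at most $\kappa$.
- There is a $\kappa$-Lipschitz vector field $v$ with $|v|\le\kappa$ such that $\psi(x+sv(x))\ge s$ for all $x\in\overline O$ and $0<s\le1/\kappa$.

The first property allows curved faces, edges and corners. The second is a uniform strengthening of the cone condition of [4], and it excludes cusps. Neither requires continuity in $u$. Since $\psi$ is $\kappa$-Lipschitz, $\psi(x)\ge s>0$ implies that the open ball $B(x,s/\kappa)$ lies in $O$.

**Theorem 6 (Inverse-square Convergence).** *Under Assumptions 1–3 there are constants $A\ge2$ and $C$ such that, for large $n$,*

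$$c(n,n^{-A})\le c^*+Cn^{-2}.\tag{4}$$

*Consequently, FIT has gap $O(N^{-2})$ with a budget of $N$ calls, with probability one.*

*Proof.* *Step 1: cones at the transitions.* For each endpoint $e\in\{a_i(u),b_i(u)\}$ there is a vector $w$ with $|w|\le\kappa$ and

$$B(e+\sigma w,\sigma/\kappa)\subset O_i(u)\quad\text{for all }0<\sigma\le1/\kappa.\tag{5}$$

Indeed, $w=v(e)$ works. This is a first-order condition on tame data, so by (F1) $w$ can be chosen as a tame function of $u$. By scaling toward $e$, the edge from $e$ to any point of a ball in (5) is valid.

*Step 2: cubes of seeds with similar geometry.* The *geometry* of $u\in U_m$ is the list of its endpoints, its vectors $w$, and its compact obstacle sets $[0,1]^{d_i}\setminus O_i(u)$. Let $\Delta(u,u')$ be the largest Euclidean or Hausdorff distance between corresponding entries, capped at 1. Set it to 1 if the orbit dimensions differ. Then $\Delta$ is a tame, totally bounded pseudometric on $U_m$.

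Put $V(u,s)=\{u'\in U_m:\Delta(u,u')<s\}$. Call $u$ *typical* if $V(u,s)$ has Euclidean interior for every $s>0$. Each atypical $u$ has a null set $V(u,s)$, by (F1). Countably many of these sets cover all atypical seeds, because $\Delta$ is separable. So almost every $u\in U_m$ is typical. Ignore any $m$ that has no typical seeds.

For typical $u$, take the supremum of the sides of cubes in $V(u,s)$. Let $\theta(s)$ be the infimum of this quantity over typical $u$. A finite $(s/2)$-net $u_1,\dots,u_r$ of typical seeds shows that $\theta(s)>0$, because each $V(u,s)$ contains some $V(u_j,s/2)$. The function $\theta$ is tame. By (F2), and since $m\le M$, there is an $A_0\ge2$ such that

$$V(u,s)\text{ contains a cube of side }s^{A_0}\quad\text{for all typical }u\text{ and all small }s.\tag{6}$$

*Step 3: a polygon with clearance.* Fix a small $s$. By Assumption 2, some typical $u$ has a valid plan of gap at most $s$. Set $\sigma=7\kappa^3s$.

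In each orbit, extend the path at both endpoints by the segment from $e$ to $e+\sigma w$. Then apply the map $x\mapsto x+3\kappa s\,v(x)$, whose Lipschitz constant is at most $1+3\kappa^2s$. The resulting paths have total length at most $c^*+Cs$. They lie in $\{\psi\ge3\kappa s\}$, which is the union of at most $\kappa$ closed pieces $\{\min_l h_{jl}\ge3\kappa s\}$.

Cut these paths into $O(s^{-1/2})$ arcs of length at most $\sqrt s$. On each arc, jump repeatedly from the current point to the last point of the arc that shares a piece with it. Each jump advances, because finitely many closed pieces cover the arc. No piece is used twice, so each arc takes at most $\kappa$ jumps.

Consider a chord whose ends lie in the $j$-th piece. It has length at most $\sqrt s$, so the Hessian bound gives $h_{jl}\ge3\kappa s-\kappa s/8$ along it for every $l$. Every chord is therefore more than $2s$ away from the obstacles.

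Use the ends of the chords as waypoints. This gives a plan with at most $C_0s^{-1/2}$ edges. In each orbit, its first and last waypoints lie within $3\kappa^2s$ of the corresponding points $e+\sigma w$.

*Step 4: perturbation.* Let $u'$ range over the cube in (6). Let each waypoint range over a cube of side $s^{A_0}$ around it, so that it moves by at most $\sqrt d\,s^2\le s$. The obstacles move by less than $s$ in Hausdorff distance. Hence the chords stay valid.

Let $q'$ be a perturbed first or last waypoint, and let $e',w'$ be the corresponding data for $u'$. Then

$$|q'-e'-\sigma w'|\le3\kappa^2s+2s+\sigma s<7\kappa^2s=\sigma/\kappa.$$

By (5), the edge between $e'$ and $q'$ is valid. These edges have length $O(s)$, and the total length of the chords changes by $O(s^{3/2})$.

So a cube of side $s^{A_0}$ consists of valid plans of gap $O(s)$. Taking $s=(C_0/n)^2$ and $A=2A_0+1$ proves (4). Since $\delta_n\le n^{-A}$ for large $n$, the last claim follows from (3). ∎

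**Implication:** With $\delta=n^{-A}$, Theorem 4 also reaches gap $\epsilon$ on these problems with a number of uniform samples polynomial in $1/\epsilon$.

### 5.2 Limits on Other Planners

**Theorem 7 (Lower Bounds).** *For every $d\ge2$ there is a problem satisfying Assumptions 1–3 on which, after $N\ge2$ calls:*

*(a) every planner that returns a chain of straight edges, each of which it has checked, has gap at least $1/(CN^2)$;*

*(b) ALGO, with fixed $N_m,N_t\ge1$ and any connection radius, has gap at least $1/(C\log^2N)$ with probability at least $1/2$.*

*Proof.* Use polar coordinates $(\rho,\varphi)$ about $(1/2,1/2)$ in the first two variables, and let $R=1/4$. The initial orbit is $(0,1)^d\setminus\{\rho\le R\}$. The start is at $\rho=R$, $\varphi=0$. The sampler returns a point with $\rho=R$ and $\varphi$ uniform in $[\pi/2,3\pi/2]$. All remaining coordinates of these points are $1/2$.

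Every transition reaches the goal. It also opens its own copy of the orbit with the same sampler, so the tree can keep growing.

Assumption 1 is immediate. Assumption 3 holds with a field pointing away from the cylinder and the faces of the cube. Polygons just outside the cylinder verify Assumption 2 with $c^*=\pi R/2$.

Project a valid edge onto the first two variables, and suppose it subtends an angle $\omega>0$. Along it, $\rho$ is a positive multiple of $\sec(\varphi-\varphi_0)$, so $\rho''\ge\rho\ge R$. Expanding about the middle angle shows that its length is at least

$$\int\rho\,d\varphi\ge R\omega+\frac{R\omega^3}{24}.$$

The angles of the edges in the initial orbit sum to at least $\pi/2$. By convexity, a solution with at most $n$ edges in that orbit has gap at least

$$\frac{R(\pi/2)^3}{24\,n^2}.\tag{7}$$

Taking $n=N$ proves (a).

At iteration $j$, the tree of ALGO has at least $j$ nodes, so the initial orbit is selected with probability at most $1/j$. There are at most $N$ iterations. The initial roadmap therefore has at most $1+(N_m+N_t)(1+\log N)$ vertices in expectation, and at most twice that many with probability at least $1/2$. A shortest path repeats no vertex, so (7) proves (b). ∎

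## 6 Discussion

For robust piecewise-analytic problems with regular orbits and boundedly many transitions, gap $\epsilon$ takes $O(\epsilon^{-1/2})$ calls. In the worst case this is the order needed just to check the answer. Uniform forward search can need $\exp(\Omega(\epsilon^{-1/2}))$ calls on the same class, whatever its radius. Without regularity, Theorem 5 still bounds the cost by that of the best robust plan of almost the same size.

The result has three limitations. First, it counts calls. Optimizing over the fitted sets is a semialgebraic problem, and no efficient running time is claimed. Second, it is asymptotic for each fixed problem. The constants, and the point at which the bounds begin to hold, depend on the geometry, the dimension and the number of transitions. Third, it needs exact collision checks and a sampler that accepts chosen seeds.

Two questions remain open. One is which rate is possible when the sampler can only be run on random seeds. The other is whether the exponent of the running time can also be made independent of the dimension and the number of transitions.
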